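# The Graph Fourier Basis of a Point Cloud: Almost Every Mode Lives on the Boundary of One Density Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling theory for graph signals treats Laplacian eigenvectors as Fourier modes. Its application to semi-supervised learning involves a positive fraction of these modes, yet existing convergence results describe only a vanishing fraction at the bottom of the spectrum. The others are commonly thought to be close to Dirac functions. We describe all but $o(n)$ of the modes of a Gaussian similarity graph on $n$ points from a smooth density on $\mathbb R^d$, $d\ge2$, when the kernel width $\sigma$ tends to zero no faster than a small power of $n$. They are neither Dirac functions nor waves that fill the dataset. A mode of frequency $\lambda$ shares its energy among $\sigma^{-(d-1)+o(1)}$ nodes, evenly up to factors $\sigma^{o(1)}$. These nodes lie along the boundary of a single density cluster at level $\lambda$. Consequently, the graph Fourier coefficients of class indicators are asymptotically Gaussian, with a variance that measures label ambiguity on that boundary.

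## I. Introduction

Graph signal processing [2] rests on an analogy in which the eigenvectors of a graph Laplacian are Fourier modes and its eigenvalues are frequencies. Anis, El Gamal, Avestimehr and Ortega [1] used this analogy to explain graph-based semi-supervised learning. They showed that an estimate of the bandwidth of a class indicator converges to the largest value of the data density $p$ on the class boundary. They also showed that the expected eigenvalue distribution converges to the law of $p(X)$. Together, these facts suggest that the band occupied by a class indicator contains a positive fraction of all $n$ modes.

Little is known about these modes. The analysis in [1] works with powers of the Laplacian precisely because individual Fourier coefficients are hard to analyze. The literature on spectral convergence covers only the lowest frequencies. For the remaining ones, the standard account [3], [4] is that the eigenvectors approximate Dirac functions and say nothing about clusters. If that were so, the graph Fourier transform would be little more than a sorting of the nodes by degree. We therefore ask:

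- How many nodes carry a typical graph Fourier mode?
- How are these nodes related to the geometry of the data?
- What does one Fourier coefficient of a class indicator measure?

Our contributions are as follows.

- *Size of a mode.* A typical mode is carried by $\sigma^{-(d-1)+o(1)}$ nodes. We prove matching upper and lower bounds on its entries, and on the distance between its frequency and the degrees of these nodes.
- *Relationship between modes and clusters.* A typical mode lies on the boundary of one density cluster, even when several clusters exist at its level.
- *Consequences for learning.* We obtain a central limit theorem for the Fourier coefficients of class indicators, and the exponent of the random labeling rate needed to observe a typical mode.

Section II introduces the model, and Section III reviews earlier work. Section IV states the results, Section V proves them, and Section VI lists open questions. Three technical lemmas are proved in the appendices.

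## II. Preliminaries

### A. Data model

The features $X_1,\dots,X_n$ are independent with density $p$ on $\mathbb R^d$, $d\ge2$. We assume that $p$ is smooth with bounded derivatives of every order, and that $\nabla p(X_1)\ne0$ almost surely. Every finite Gaussian mixture qualifies. Following Hartigan [5], a *cluster at level $\lambda$* is a connected component of $\{p\ge\lambda\}$.

Given the features, the entries of the class indicator $\mathbf 1_A\in\{0,1\}^n$ are independent with means $\alpha(X_j)$, where $\alpha$ is measurable. This includes both the separable and the nonseparable model of [1].

### B. Graph construction

As in [1], the edge weights are $K(X_j,X_l)$, where
$$K(x,y)=(2\pi\sigma^2)^{-d/2}e^{-|x-y|^2/2\sigma^2},$$
and the Laplacian is $\mathbf L=\frac1n(\mathbf D-\mathbf W)$. In terms of the density estimate $\hat p_X(x)=\frac1n\sum_lK(x,X_l)$,
$$(\mathbf Lu)(j)=\hat p_X(X_j)u(j)-\frac1n\sum_lK(X_j,X_l)u(l).$$
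Both terms include the self-weight, which cancels. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues, with real orthonormal eigenvectors $u_1,\dots,u_n$.

### C. Focus of this paper

We call $u_k(j)^2$ the *energy* of mode $k$ at node $j$. A quantity is *$o(1)$ for typical modes* if it tends to zero in probability when $k$ is uniform and independent of the data.

To locate the energy, we draw the data and then draw a pair $(k,j)$ with probability $u_k(j)^2/n$. Denote the resulting law by $\mathbb Q$. Each of $k$ and $j$ is uniform under $\mathbb Q$. A property has $\mathbb Q$-probability $1-o(1)$ exactly when it holds for all but $o(1)$ of the energy of typical modes. The relevant scale is
$$r:=\sigma^{-(d-1)}.$$

## III. Related work and connections

| Work | Matrix | Part of the spectrum | Eigenvectors |
|---|---|---|---|
| [3] | Kernel Laplacian, fixed width | Outside the range of the degrees | Converge to continuous functions |
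| [6]–[9] | Kernel Laplacian, shrinking width | Lowest frequencies | Converge to eigenfunctions of a differential operator |
| [1] | As in this paper | Bulk | Not studied |
| [11] | Random diagonal plus rank one | Bulk | Localized in $\ell^2$ |
| [12], [13] | Rosenzweig–Porter models | Bulk | Spread over many sites, but a vanishing fraction |
| This work | Kernel Laplacian, shrinking width | All but $o(n)$ modes | Spread over $\sigma^{-(d-1)+o(1)}$ nodes of one cluster boundary |

### A. Data graphs

Von Luxburg, Belkin and Bousquet [3] showed that the range of the degree function is the essential spectrum of the limit operator. They gave examples in which spectral clustering fails there, and the Dirac description was popularized in [4]. Our results do not conflict with their theorems, but they show that this description is wrong for typical modes when $\sigma$ is small. Localization on sparse geometric graphs with uniform data has been studied numerically in [10]. We know of no earlier theorem that determines the size of bulk modes for a nonuniform density.

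### B. Random operators

The closest mechanism is that of Aizenman, Shamis and Warzel [11], where sites resonate through a single channel. Here there are about $r$ channels. The resulting behavior is called non-ergodic delocalization in [12], [13], whose proofs use independent off-diagonal noise. Our matrix has only $nd$ random parameters.

We borrow several ideas:

- exact averaging over Cauchy disorder, from Lloyd [14] (see also [15]);
- the Cayley transform between such models and random unitary matrices [16];
- spectral averaging [17] and Herman's use of subharmonicity [18];
- Maurey's covering argument, as used by Rudelson and Vershynin [19];
- the classical WKB construction [21].

## IV. Main results and discussion

There is a constant $m_0=m_0(d)$ such that all results below hold under the rate conditions
$$\sigma\to0,\qquad n\sigma^{m_0}\to\infty. \tag{1}$$
These are implied by the rate conditions of the bandwidth theorems in [1].

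### A. Interpretation of the graph Fourier modes

**Theorem 1.** *For every $\varepsilon>0$, with $\mathbb Q$-probability tending to one,*
$$\frac{\sigma^{\varepsilon}}r\le u_k(j)^2\le\frac{\sigma^{-\varepsilon}}r \tag{2}$$
*and*
$$\frac{r\sigma^{\varepsilon}}n\le|\hat p_X(X_j)-\lambda_k|\le\frac{r\sigma^{-\varepsilon}}n. \tag{3}$$
*Moreover, for typical modes, the largest energy in any ball of radius $\sigma^\varepsilon$ is $o(1)$.*

Thus $r\sigma^{-\varepsilon}$ nodes carry almost all the energy of a typical mode, while no $r\sigma^{\varepsilon}$ nodes carry a fixed fraction of it. If $\sigma=n^{-x}$ with $0<x<1/m_0$, a typical mode occupies $n^{x(d-1)+o(1)}$ nodes. Since $j$ is also uniform under $\mathbb Q$, an impulse at a typical node, such as one wrong label, spreads over the same number of frequencies.

**Theorem 2.** *One can choose a cluster $\mathcal C_k$ at level $\lambda_k$ so that, for typical modes, the energy of $u_k$ at distance more than $\sigma$ from $\partial\mathcal C_k$ is $o(1)$.*

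Sorting by degree would mix the nodes of all clusters at a given level. A typical Fourier mode singles out a growing number of nodes from just one of them.

### B. Class indicators and random labels

**Corollary 1.** *For typical modes, the conditional law of $u_k^T\mathbf 1_A$ given the features is within $o(1)$ of $\mathcal N(0,s_k^2)$ in the Lévy metric, where*
$$s_k^2=\sum_ju_k(j)^2\,\alpha(X_j)(1-\alpha(X_j)).$$
*If $\alpha$ is continuous, then up to $o(1)$ the variance $s_k^2$ lies between the minimum and the maximum of $\alpha(1-\alpha)$ on $\partial\mathcal C_k$.*

This gives a mode-by-mode version of the link in [1] between bandwidth and class overlap. A typical coefficient vanishes in the limit unless the labels are ambiguous on the boundary of its own cluster.

**Corollary 2.** *Label each node independently with probability $\varpi$. For typical modes, $\varpi^{-1}\sum_{j\text{ labeled}}u_k(j)^2$ tends to $1$ if $\varpi\ge\sigma^{d-1-\varepsilon}$, and to $0$ if $\varpi\le\sigma^{d-1+\varepsilon}$.*

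## V. Proofs

We view an eigenvector as a wave on a level set. It is alternately reflected by the nodes whose degrees are near its eigenvalue and transported by the rest of the data. The transport disperses one band of wavelengths (Lemma 2). That band of the eigenvector cannot concentrate (Lemma 6), yet it is present almost everywhere the eigenvector has energy (Lemma 7).

Fix $0<\varepsilon<1/4$, $0<\delta<\varepsilon/50$ and a large integer $m_1$. Fix also a finite union $\mathcal I\subset(0,\sup p)$ of compact intervals of regular values of $p$. The density vanishes at infinity and $p(X)$ has an absolutely continuous law. By Sard's theorem, we can therefore make $\mathbb P(p(X)\notin\mathcal I)$ arbitrarily small. Constants $C$ may depend on all these choices.

A quantity is *moderate* if it is $O(\sigma^{-a})$ with $a=a(d)$. It is *negligible* if it is $O(\sigma^a)$, where $a$ can be made as large as we wish by increasing $m_0$ and $\delta m_1$. We write $\approx$ for equality up to a negligible error. Only a bounded number of moderate factors are ever multiplied, so one $m_0(d)$ suffices. Inner products are conjugate-linear in the first argument.

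Let $q(x)=\int K(x,y)p(y)\,dy$, so that $q=p+O(\sigma^2)$ with all derivatives. Put
$$h=n^{-2/3},\quad \eta=n^{-1/100},\quad N=r\sigma^{-\delta},\quad B=N\sigma^{-\delta},\quad m=r\sigma^{\varepsilon}.$$

### A. Decoupling the degrees

Choose a smooth cutoff $\chi_0$, compactly supported in $\{\nabla p\ne0\}$ and equal to one near $p^{-1}(\mathcal I)$. Set $\theta=\chi_0\nabla q/|\nabla q|^2$. Take independent $Y_l\sim p$ and standard Gaussians $\gamma_l$.

For small $a$, the density $p_a$ of $Y_l+a\theta(Y_l)$ is smooth in $a$ and equals $p$ off a compact set. Hence $\|p_a+p_{-a}-2p\|_1\le Ca^2$. At a cost of $O(nh^2)=o(1)$ in total variation, we may thus assume that
$$X_l=Y_l+h\gamma_l\theta(Y_l).$$
Write $\hat p=\hat p_Y$ and define
$$H=\operatorname{diag}(\tau_l)-\big(K(Y_j,Y_l)\big)_{j,l},\qquad \tau_l=n\hat p(Y_l)+nh\chi_0(Y_l)\gamma_l .$$
Given $Y$, the $\tau_l$ are independent. Let $\tilde\lambda_k$, $\tilde u_k$ and $\tilde{\mathbb Q}$ be the ordered eigenvalues, the real eigenvectors and the energy law of $H$. An eigenvalue is *isolated* if it is simple and at distance at least $\eta$ from the others.

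**Lemma 1.** *Outside an expected $o(n)$ indices, we have $n\hat p_X(X_j)\approx\tau_j$, $n\lambda_k\approx\tilde\lambda_k$, and $u_k\approx\pm\tilde u_k$ whenever $\tilde\lambda_k$ is isolated. Under $\tilde{\mathbb Q}$, the variable $\sigma^d(\tilde\lambda_k-\tau_j)$ is tight.*

*Proof.* We estimate the entries of $n\mathbf L-H$ in $L^2$, omitting moderate factors. Off-diagonal entries are $O(h)$. On the diagonal, expand $\sum_lK(X_j,X_l)$ to first order in $h$. Moving node $j$ contributes $nh\gamma_j\theta\cdot\nabla\hat p(Y_j)$, which is $nh\chi_0(Y_j)\gamma_j+O(h\sqrt n)$. Moving the other nodes contributes a centered sum of size $h\sqrt n$. The remainder is $O(nh^2)$. Thus $\mathbb E\|n\mathbf L-H\|_F^2\le n^{3/4}$.

By the Hoffman–Wielandt inequality, both $\sum_k(n\lambda_k-\tilde\lambda_k)^2$ and $\sum_k\|(H-\tilde\lambda_k)u_k\|^2$ are at most $4\|n\mathbf L-H\|_F^2$. So all these errors are below $n^{-1/10}\ll\eta$ outside $o(n)$ indices, which proves the first claim.

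The kernel matrix is positive semidefinite with trace $nK(0,0)$. Duhamel's formula therefore gives
$$\Big|\tfrac1n\operatorname{Tr}\big(e^{itH}e^{-it\operatorname{diag}\tau}\big)-1\Big|\le|t|K(0,0).$$
The expected normalized trace is the characteristic function of $\tilde\lambda_k-\tau_j$, and tightness follows. ∎

### B. The continuum problem at a fixed frequency

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $K$, and let $v_x=K(x,\cdot)$. Then $\phi(x)=\langle v_x,\phi\rangle$ and $|\partial^\beta\phi|\le C_\beta\sigma^{-d/2-|\beta|}\|\phi\|$.

For $E\in\mathcal I$, equip $\Sigma=\{q=E\}$ with the measure $d\rho=\pi p|\nabla q|^{-1}dS$, and put
$$M=\int\frac{v_xv_x^*\,p(x)}{q(x)-E-i0}\,dx=M_0+i\int_\Sigma v_xv_x^*\,d\rho,\qquad R=(I-M)^{-1}.$$
Here $M_0$ is the self-adjoint principal value. Call $E$ *tame* if $R$ exists and $\|R\|\le\sigma^{-d-1}$.

Most frequencies are tame. The inclusion $\iota:\mathcal H\to L^2(p\,dx)$ has $\|\iota\|_{HS}^2=K(0,0)$, and the resolvent identity gives $R=I+\iota^*(q-\iota\iota^*-E-i0)^{-1}\iota$. By [20, Lemma 3.1], for self-adjoint $A$ and Hilbert–Schmidt $\iota$, the boundary value $\iota^*(A-E-i0)^{-1}\iota$ exists for almost every $E$. Its norm exceeds $x$ on a set of measure at most $C\|\iota\|_{HS}^2/x$. Hence the frequencies that are not tame have measure $O(\sigma)$.

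**Lemma 2.** *Let $E$ be tame.*

*(a) For every $y\in\Sigma$ there is a real function $g_y$ with $g_y(y)=r$ and $|\partial^\beta g_y|\le C_\beta r\sigma^{-|\beta|}$ such that, with $w_y=R\int_\Sigma g_y(x)v_x\,d\rho$,*
$$|g_y(x)|\le Cr\,(1+|x-y|/\sigma)^{-d},\qquad |g_y(x)+2iw_y(x)|\le C\sqrt r\qquad(x\in\Sigma).$$

*(b) If $x,y\in\Sigma$ lie in different components of $\{q\ge E\}$, then $\langle v_x,Rv_y\rangle\approx0$.*

*Proof.* See Appendix A. ∎

### C. Reduction to a random unitary matrix

Write $v_l=v_{Y_l}$ and define
$$t_l=\tau_l-nE,\qquad \mu_l=n(\hat p(Y_l)-E),\qquad a_l+i\rho_l=\mathbb E[(t_l-i0)^{-1}\mid Y],$$
with $a_l,\rho_l$ real. Let $J=\{l:|q(Y_l)-E|\le n^{-1/4}\}$. For $l\in J$, the number $\rho_l/\pi$ is the conditional density of $t_l$ at zero.

**Lemma 3.** *Fix at most $n^2$ pairs $(E,f)$, where $E\in\mathcal I$ and $f$ is a Hilbert space valued function of moderate $C^2$ norm. With probability $1-o(1)$, we have $\|\hat p-q\|_{C^3}\le n^{-1/3}$, and for all these pairs*
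$$\sum_l(|\mu_l|+nh)^{-2}\le\frac{C_{\mathcal I}}{nh},\qquad \sum_la_lf(Y_l)\approx\mathrm{p.v.}\!\int\frac{fp}{q-E},\qquad\sum_{l\in J}\rho_lf(Y_l)\approx\int_\Sigma f\,d\rho .$$
*The constant $C_{\mathcal I}$ depends only on $p$ and $\mathcal I$.*

*Proof.* See Appendix B. ∎

We condition on such a $Y$. The test functions are $v_xv_x^*$, the functions $g_{y_c}(x)v_x$, and the bump functions described next. Until Section V-E, a tame $E$ and a node $j\in J$ are fixed, and all estimates are uniform in them.

*Cells.* Let $\Delta=N^{-1/(d-1)}$, and take a maximal $\Delta$-separated set $\{y_c\}\subset\Sigma$. Assign each node of $J$ to the nearest $y_c$. This gives at most $CN$ *cells*. Let $\mathcal P_c$ consist of the functions on cell $c$ that are polynomials of degree at most $m_1$ in the tangential projection of $Y_l-y_c$. Give $\mathcal P=\bigoplus_c\mathcal P_c$ the inner product with weights $\rho_l$.

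Within distance $\Delta/4$ of $y_c$, choose points of $\Sigma$ whose rescaled projections form a fixed interpolation set for these polynomials. Surround them by *interpolation balls*, whose radius is a small constant times $\Delta$. For any choice of one node in each ball and any $f\in\mathcal P_c$,
$$\max_{l\in c}|f(l)|\le C\max_{l\text{ chosen}}|f(l)|. \tag{4}$$
Lemma 3, applied to bump functions, shows that each cell has weight at most $C/N$ and each ball has weight at least $1/(CN)$. So the vectors $\kappa_l\in\mathcal P$ defined by $\langle\kappa_l,f\rangle=f(l)$ satisfy
$$\|\kappa_l\|^2\le CN,\qquad\sum_{l\in J}\rho_l\kappa_l\kappa_l^*=I.$$
Each $\kappa_l$ is real and supported on the cell of $l$.

Let $\Pi\phi$ be the orthogonal projection of $(\phi(Y_l))_{l\in J}$ onto $\mathcal P$. Since $\Delta/\sigma=\sigma^{\delta/(d-1)}$, Taylor's theorem gives $\Pi\phi(l)\approx\phi(Y_l)$, both for $\|\phi\|\le1$ and for $\phi=g_y$. Regarding $\Pi$ as an operator on $\mathcal H$, we obtain $\Pi^*\kappa_l\approx v_l$ and $\Pi^*\Pi\approx\int_\Sigma v_xv_x^*d\rho$.

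*Transport.* Define
$$R_n=(I-M_0-i\Pi^*\Pi)^{-1}\approx R,\qquad G=\Pi R_n\Pi^*,\qquad S=I+2iG .$$
The resolvent identity gives $G-G^*=2iG^*G$, so $S$ is unitary and $\|G\|\le1$. Since $M_0$ and $\Pi$ are real, $G$ is complex symmetric.

Put $g_c=\Pi g_{y_c}$. Then $\Pi^*g_c\approx\int g_{y_c}v_x\,d\rho$, and Lemma 2(a) yields
$$g_c(l)=(1+o(1))r\ \ (l\in c),\qquad \max_l|Sg_c(l)|\le C\sqrt r,\qquad \Big\|\sum_cb_cg_c\Big\|^2\le CN\sum_c|b_c|^2. \tag{5}$$
The last bound is Schur's test, using $\sum_c|g_c(l)|\le CN$ and $\sum_l\rho_l|g_c(l)|\le C$.

*Reflection.* For $l\in J$, let $F_l$ be the conditional distribution function of $t_l$, and set
$$z_l=\cot\pi\big(F_l(t_l)-F_l(0)\big),\qquad Z=\sum_{l\in J}\rho_lz_l\kappa_l\kappa_l^*,\qquad\Gamma=(Z-i)(Z+i)^{-1}.$$
The $z_l$ are independent standard Cauchy variables. Thus $\Gamma$ is block diagonal, with independent unitary blocks $\Gamma_c$. Call $l\in J$ *resonant* if $|\rho_lz_l|\ge1/B$.

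**Lemma 4.** *With probability $1-o(1)$, the following hold.*

*(a) $|t_j|\ge n^{1/4}$, $\sum_lt_l^{-2}\le\sigma^{-2}$, and $\rho_lz_l\approx1/t_l$ for all $l\in J$.*

*(b) For all $\lambda$ with $|\lambda-nE|\le2\eta$,*
$$\sum_{l\ne j}\frac{v_lv_l^*}{\tau_l-\lambda}\approx M_0+\Pi^*Z\Pi .$$

*(c) Every cell has at most $C\sigma^{-\delta}$ resonant nodes, and every interpolation ball has at least one. The nonresonant terms of $Z$ sum to an operator of norm at most one.*

*(d) At most $r\sigma^{2\varepsilon}$ nodes have $|\rho_lz_l|\ge1/(2r\sigma^{3\varepsilon})$.*

*Proof.* See Appendix C. ∎

### D. Estimates for the unitary matrix

If all $z_l$ are placed in the upper half-plane, then $\operatorname{Im}Z>0$ and $\|\Gamma\|<1$. At $z=\mathbf i=(i,\dots,i)$ we have $\Gamma=0$. Let $\Phi(z)$ be a rational function whose denominator does not vanish on this product of half-planes. Then:

- (M1) $\mathbb E\Phi=\Phi(\mathbf i)$ if $\Phi$ is bounded there.
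- (M2) $\mathbb E|\Phi|^{1/2}\le\sqrt2\,|\Phi(\mathbf i)|^{1/2}$ if $\operatorname{Re}\Phi\ge0$ there.
- (M3) $\mathbb E\log|\Phi|\ge\log|\Phi(\mathbf i)|$.

To see this, substitute $z_l=i(1+\omega_l\zeta)/(1-\omega_l\zeta)$, with independent $\omega_l$ uniform on the unit circle. For $|\zeta|=1$ these are independent Cauchy variables. In the single variable $\zeta$, apply the mean value property to $\Phi$ or to $\Phi^{1/2}$, or apply Jensen's formula. Then average over $\omega$.

Put $U=S\Gamma$ and $\|f\|_*=\max_c\|f_c\|$, where $f_c$ is the restriction of $f$ to cell $c$.

**Lemma 5.** *For fixed $f,g\in\mathcal P$ and integers $t,s\ge1$,*
$$\mathbb P\big(|\langle g,U^tf\rangle|>e\sqrt{ts}\,\|g\|\|f\|_*\big)\le e^{-2s}.$$

*Proof.* Write $F=\langle g,U^tf\rangle=\sum_cF_c$, where $F_c=\langle g,U^tf_c\rangle$. Unitarity gives $\sum_c|F_c|^2\le\|g\|^2\|f\|_*^2$.

For $\mathbf c=(c_1,\dots,c_s)$, the product $F_{\mathbf c}=F_{c_1}\cdots F_{c_s}$ is a polynomial of degree $ts$ in the entries of $\Gamma$, with no complex conjugates. Let $F_{\mathbf c,\mathcal A}$ collect the monomials that involve exactly the blocks in the set $\mathcal A$. By (M1), every nonconstant monomial in one block has mean zero. Hence terms with different sets $\mathcal A$ are orthogonal in $L^2$.

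Every monomial of $F_c$ involves $\Gamma_c$. So $F_{\mathbf c,\mathcal A}=0$ unless $\mathbf c\in\mathcal A^s$ and $|\mathcal A|\le ts$. By Cauchy–Schwarz,
$$\mathbb E|F|^{2s}=\sum_{\mathcal A}\mathbb E\Big|\sum_{\mathbf c\in\mathcal A^s}F_{\mathbf c,\mathcal A}\Big|^2\le(ts)^s\sum_{\mathbf c}\mathbb E|F_{\mathbf c}|^2\le\big(ts\,\|g\|^2\|f\|_*^2\big)^s .$$
Markov's inequality finishes the proof. ∎

**Lemma 6.** *With probability $1-o(1)$, the following holds. If $\psi\in\mathcal P$ and $|a|\le1$ satisfy $\|\psi-U\psi-a(S-U)\kappa_j\|\le1/N$, then for every set $\mathcal A$ of at most $m$ cells,*
$$\sum_{c\in\mathcal A}|\langle Sg_c,\psi\rangle|^2\le C\sigma^{\varepsilon/5}N(\|\psi\|^2+N)\log^2N .$$

*Proof.* Let $e_c=Sg_c/\sqrt N$, and let $\mathcal F$ be the set of sums $\sum_cb_ce_c$ with $b$ real, $\|b\|_2\le1$ and $\|b\|_1\le\sqrt m$. By (5), $\|e_c\|_*\le C/\sqrt N$, and all elements of $\mathcal F$ have norm at most $C$.

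Each element of $\mathcal F$ is the mean of a random vector with values in $\{0,\pm\sqrt m\,e_c\}$. By Hoeffding's inequality in each block, some average of $2^\nu$ such values approximates it in $\|\cdot\|_*$ to within
$$d_\nu=C\sqrt{m\log N/(2^\nu N)}.$$
There are at most $(CN)^{2^\nu}$ averages, so $\mathcal F$ contains a $2d_\nu$-net of that size.

Use these nets successively until $2^\nu\ge N^3$. Every element of $\mathcal F$ becomes a sum of $O(\log N)$ increments and a remainder of norm at most $N^{-1/2}$. An increment $f$ at level $\nu$ has $\|f\|\le C$ and $\|f\|_*\le Cd_\nu$. It belongs to a fixed set of size $\exp(C2^\nu\log N)$.

Let $T=\lceil\sigma^{-\varepsilon/5}\rceil$. Apply Lemma 5 with $s$ a large multiple of $2^\nu\log N$, and take a union bound. With probability $1-o(1)$, every increment satisfies
$$|\langle g,U^tf\rangle|\le\vartheta\|g\|,\qquad\vartheta=C\sqrt{Tm/N}\log N\le C\sigma^{2\varepsilon/5}\log N,$$
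for $1\le t\le T$ and $g\in\{f,\kappa_j,S\kappa_j\}$. The bound also holds for $t=0$ and $g=\kappa_j$, because $\kappa_j$ lives on one cell.

Taking $g=f$ gives $\|\frac1T\sum_{t<T}U^tf\|^2\le C/T+C\vartheta$. The hypothesis on $\psi$ gives
$$|\langle U^{t+1}f,\psi\rangle-\langle U^tf,\psi\rangle|\le|\langle U^{t+1}f,S\kappa_j\rangle|+|\langle U^tf,\kappa_j\rangle|+C/N\le C\vartheta\sqrt N .$$
Therefore
$$|\langle f,\psi\rangle|\le C(1/T+\vartheta)^{1/2}\|\psi\|+CT\vartheta\sqrt N\le C\sigma^{\varepsilon/10}(\|\psi\|+\sqrt N).$$
Sum over the increments. Then maximize the real and imaginary parts over unit vectors $b$ supported on $\mathcal A$. ∎

Let $c(j)$ be the cell of $j$, and define the *response* to node $j$ by
$$\varphi_j=G(I-\Gamma S)^{-1}(I-\Gamma)\kappa_j .$$

**Lemma 7.** *With probability at least $1-24\delta/\varepsilon-o(1)$,*
$$\|(I-\Gamma S)^{-1}\|\le N^5,\qquad|\varphi_j(j)|\le B/4,\qquad|\langle g_{c(j)},\varphi_j\rangle|\ge\sigma^{\varepsilon/24}r .$$

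*Proof.* When $\|\Gamma\|<1$, the form $\langle f,(I-\Gamma S)^{-1}f\rangle$ has nonnegative real part. By (M2) and polarization,
$$\mathbb E|\langle g,(I-\Gamma S)^{-1}f\rangle|^{1/2}\le C(\|f\|\|g\|)^{1/2}.$$
Summing over the $O(N^2)$ matrix entries shows that the first bound fails with probability $o(1)$.

The identity $I-\Gamma=(I-S^*)+(I-\Gamma S)S^*$ then gives
$$\mathbb E|\langle g,\varphi_j\rangle|^{1/2}\le C(\|g\|\sqrt N)^{1/2}. \tag{6}$$
Taking $g=\kappa_j$ shows that the second bound fails with probability $O(\sigma^{\delta/2})$.

Finally let $\Phi=\langle g_c,\varphi_j\rangle/N$ with $c=c(j)$. By (6), $\mathbb E\log_+|\Phi|\le C$. Symmetry of $G$ and (5) give
$$N|\Phi(\mathbf i)|=|\langle g_c,G\kappa_j\rangle|=\tfrac12|Sg_c(j)-g_c(j)|\ge r/3 .$$
By (M3), $\mathbb E\log_+(1/|\Phi|)\le\delta\log(1/\sigma)+C$. Markov's inequality yields $\mathbb P(|\Phi|<\sigma^{\varepsilon/24})\le24\delta/\varepsilon+o(1)$. ∎

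### E. From a fixed frequency to the eigenvectors

Cut $n\mathcal I$ into $O(n/\eta)$ intervals of length at most $\eta$. In each, choose a point $nE$, with $E$ tame if possible, and use Lemma 3 for all these $E$.

Let $\tau^*$ be a conditionally independent copy of $\tau$. Call a pair $(k,j)$ *good* if:

- $\tilde\lambda_k$ lies in an interval whose $E$ is tame, and $j\in J$ for this $E$;
- the conclusions of Lemmas 4, 6 and 7 hold for $(E,j)$ after $\tau_j$ is replaced by $\tau_j^*$.

**Lemma 8.** $\tilde{\mathbb Q}(\text{not good})\le C_{\mathcal I}\sqrt{\delta/\varepsilon}+\mathbb P(p(X)\notin\mathcal I)+o(1)$.

*Proof.* By Lemma 1, $\tilde\lambda_k/n-p(Y_j)\to0$ in probability, which accounts for the second term. Let $A=(\varepsilon/\delta)^{1/4}$. Outside a further event of probability $A^{-2}+o(1)$, we have $|\gamma_j|\le A$ and $|\mu_j|\le(A+1)nh$. By Lemma 3, for each $E$ at most $C_{\mathcal I}A^2nh$ nodes satisfy the last bound, and they all belong to $J$.

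Let $\nu_j=\sum_k\tilde u_k(j)^2\delta_{\tilde\lambda_k}$. The spectral averaging formula [17] states that $\int_{\mathbb R}\nu_j(I)\,d\tau_j=|I|$ when the other entries are fixed. For $j\in J$, the conditional density of $\tau_j$ is at most $1/(nh)$. Hence, for any event $\mathcal E$ not involving $\tau_j$,
$$\mathbb E[\nu_j(I)1_{\mathcal E}\mid Y]\le\frac{|I|}{nh}\,\mathbb P(\mathcal E\mid Y).$$
Take $\mathcal E$ to be the failure of Lemma 4, 6 or 7 after the replacement. Sum over the intervals and the relevant nodes, and divide by $n$. The result is at most $C_{\mathcal I}A^2(24\delta/\varepsilon+o(1))$. The intervals without a tame frequency have total length $O(n\sigma)$, and contribute $o(1)$ by the same bound. ∎

**Lemma 9.** *Let $(k,j)$ be good. Write $u=\tilde u_k$, $\lambda=\tilde\lambda_k$, $\phi=\sum_lu(l)v_l$ and $\mathcal N_k=\{l\in J:|\tau_l-\lambda|\le B/3\}$. Then:*

*(a) $\lambda$ is isolated, and $j\in\mathcal N_k$.*

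*(b) Each cell has at most $C\sigma^{-\delta}$ nodes of $\mathcal N_k$. At most $r\sigma^{2\varepsilon}+1$ nodes of $J$ have $|\tau_l-\lambda|\le r\sigma^{3\varepsilon}$.*

*(c) $|\langle g_{c(j)},\Pi\phi\rangle|\ge\frac12\sigma^{\varepsilon/24}r\,|u(j)|$.*

*(d) $\sum_{c\in\mathcal A}\langle g_c,\Pi\phi\rangle^2\le C\sigma^{\varepsilon/5-4\delta}r^2\log^2N$ whenever $|\mathcal A|\le m$.*

*(e) $u(l)\approx0$ if $l\in\mathcal N_k$ and the cells of $l$ and $j$ lie on different components of $\{q\ge E\}$.*

*Proof.* We form $Z$ and $\Gamma$ using $\tau_j^*$. The eigenvalue equation reads $(\tau_l-\lambda)u(l)=\phi(Y_l)$. Its rows $l\ne j$ and Lemma 4(b) give
$$(I-M_0-\Pi^*Z\Pi)\phi=u(j)\Pi^*\kappa_j+e,$$
where $\|e\|$ is a negligible multiple of $\|\phi\|+|u(j)|$. Put $\psi_\pm=(Z\pm i)\Pi\phi+u(j)\kappa_j$. Then
$$\phi=R_n(\Pi^*\psi_-+e),\qquad\psi_+=S\psi_-+2i\Pi R_ne,\qquad\psi_-=\Gamma\psi_++u(j)(I-\Gamma)\kappa_j. \tag{7}$$
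The operators $\Pi$, $R_n$ and $(I-\Gamma S)^{-1}$ have moderate norms. Solving (7) and absorbing $e$ shows that $\|\phi\|$ is at most a moderate multiple of $|u(j)|$. In particular, $u(j)=0$ would force $u=0$, and
$$\Pi\phi/u(j)\approx\varphi_j. \tag{8}$$

We have not used row $j$. So the same argument shows that $H$ with row and column $j$ deleted has no eigenvalue within $2\eta$ of $nE$. By interlacing, $\lambda$ is isolated. Row $j$ and (8) give $\tau_j-\lambda\approx\varphi_j(j)$, which completes (a). Part (c) follows from (8) and Lemma 7. Every node of $\mathcal N_k$ other than $j$ is resonant, and (b) follows from Lemma 4.

For (d), note that $j$ is not resonant, by Lemma 4(a). Every resonant node therefore satisfies
$$\rho_lz_l\,\Pi\phi(l)\approx u(l). \tag{9}$$
Hence (4) and Lemma 4(c) give
$$\|\Pi\phi\|^2\le CB^2/N,\qquad \|Z\Pi\phi\|\le\|\Pi\phi\|+C(N\sigma^{-\delta})^{1/2}.$$
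It follows that $\|\psi_+\|^2\le CN\sigma^{-2\delta}$. By (7), $\psi_+$ satisfies the hypothesis of Lemma 6 with $a=u(j)$. Since $g_c$, $\Pi\phi$, $Z$ and $\kappa_j$ are real,
$$\langle g_c,\Pi\phi\rangle=-\operatorname{Im}\langle g_c,\psi_-\rangle\approx-\operatorname{Im}\langle Sg_c,\psi_+\rangle,$$
and Lemma 6 proves (d).

For (e), let $P$ project onto the cells on the component of $j$. It commutes with $\Gamma$. By Lemma 2(b), it commutes with $G$ and $S$ up to a negligible error. Thus $P\varphi_j\approx\varphi_j$, and (8) and (9) give (e). ∎

### F. Proof of Theorems 1 and 2

Fix a realization and an index $k$ that occurs in a good pair. Call a node $j$ good if $(k,j)$ is good. All good nodes lie in $\mathcal N_k$. The cells, the vectors $g_c$ and the vector $\Pi\phi$ do not depend on $j$.

At most $m$ nodes have $\tilde u_k(j)^2\ge1/m$, so they occupy at most $m$ cells. By Lemma 9(b)–(d), the good nodes among them have total energy at most
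$$C\sigma^{-\delta}\cdot\sigma^{-\varepsilon/12}r^{-2}\cdot\sigma^{\varepsilon/5-4\delta}r^2\log^2N=C\sigma^{7\varepsilon/60-5\delta}\log^2N\to0 .$$
Discard these nodes. Each remaining good node has energy less than $1/m=\sigma^{-\varepsilon}/r$. Lemma 9(b) then gives three bounds for the remaining good nodes:

- Those with energy below $\sigma^\varepsilon/r$ carry at most $C\sigma^{\varepsilon-2\delta}$ in total.
- Those with $|\tau_j-\tilde\lambda_k|\le r\sigma^{3\varepsilon}$ carry at most $C\sigma^\varepsilon$.
- Those in a ball of radius $\sigma^{2\varepsilon}$, which meets at most $CN\sigma^{2\varepsilon}$ cells, carry at most $C\sigma^{\varepsilon-2\delta}$.

Every good node also satisfies $|\tau_j-\tilde\lambda_k|\le B/3\le r\sigma^{-\varepsilon}$.

By Lemma 9(e), all but a negligible part of the energy of the good nodes lies negligibly close to the boundary of one component of $\{q\ge E\}$. Since the levels are regular, this boundary is within $O(\sigma^2)$ of the boundary of one cluster of $p$ at any level negligibly close to $E$.

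Lemma 9(a) and Lemma 1 transfer these statements from $H$ to $n\mathbf L$. The displacements $|X_j-Y_j|$ are all negligible with probability $1-o(1)$. By Lemma 8, the exceptional $\mathbb Q$-probability has upper limit at most
$$C_{\mathcal I}\sqrt{\delta/\varepsilon}+\mathbb P(p(X)\notin\mathcal I).$$
Let $\delta\to0$, and then enlarge $\mathcal I$. Since $\varepsilon$ can be arbitrarily small, both theorems follow. ∎

### G. Proof of the corollaries

Let $\boldsymbol\alpha=(\alpha(X_j))_j$. Continuity of translations in $L^2_{\rm loc}$ gives
$$\mathbb E\,\frac1n\sum_k\lambda_k(u_k^T\boldsymbol\alpha)^2\le\frac12\iint K(x,y)(\alpha(x)-\alpha(y))^2p(x)p(y)\,dx\,dy\to0 .$$
By (3), $\lambda_k$ converges in law to $p(X)>0$. Hence $u_k^T\boldsymbol\alpha=o(1)$ for typical modes.

The sum $u_k^T(\mathbf 1_A-\boldsymbol\alpha)$ has conditionally independent centered terms and variance $s_k^2$. Its third absolute moments add up to at most $\|u_k\|_\infty$, which is $o(1)$ for typical modes by (2). Lindeberg's replacement argument gives the Gaussian approximation. Theorem 2 gives the bounds on $s_k^2$, and Corollary 1 follows.

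For Corollary 2, discard the entries that violate (2) with $\varepsilon/2$. Their contribution has mean $o(1)$. If $\varpi\ge\sigma^{-\varepsilon}/r$, the remaining sum has mean $1-o(1)$ and variance at most $\sigma^{\varepsilon/2}$. If $\varpi\le\sigma^\varepsilon/r$, then with probability $1-o(1)$ none of the at most $r\sigma^{-\varepsilon/2}$ remaining nodes is labeled. ∎

## VI. Discussions and future work

For almost the entire Fourier basis of a Gaussian similarity graph, we have shown that a frequency is a density level and that a mode belongs to one cluster at that level. The mode occupies $\sigma^{-(d-1)+o(1)}$ nodes along the boundary of that cluster.

Several questions remain. We have not optimized $m_0$, and the proof does not reach graphs near the connectivity threshold. The factors $\sigma^{o(1)}$ may hide powers of $\log(1/\sigma)$, and we have not tested the results numerically. We also do not prove that a mode is equidistributed over the whole cluster boundary. Such a result would turn the variance in Corollary 1 into an explicit surface integral.

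## Appendix A: Proof of Lemma 2

**Part (a).** We construct approximate solutions of
$$i\sigma\partial_t\Psi+p\,e^{itq/\sigma}K*(e^{-itq/\sigma}\Psi)=0 \tag{10}$$
of the form $\Psi=ae^{i\Theta/\sigma}$, and then integrate them in time.

*The phase.* Choose a ball $\Omega$ about $y$, of fixed small radius, on which $p$ and $|\nabla q|$ are bounded below. Make it small enough that $|\omega\cdot\nabla q|\le0.1|\omega||\nabla q|$ on $\Omega$ for all $\omega\in T_y\Sigma$. Then $|\omega-t\nabla q|^2\ge0.9(|\omega|^2+t^2|\nabla q|^2)$.

Take $\omega\in T_y\Sigma$ with $\Lambda\le|\omega|\le\Lambda+1$, where $\Lambda$ is a large constant, and set
$$\mathfrak h_t(x,\xi)=p(x)e^{-|\xi-t\nabla q(x)|^2/2}.$$
For $x\in\Omega$ and $|\xi-\omega|\le1$, every derivative of $\mathfrak h_t$ is $O(e^{-0.4\Lambda^2-t^2/C})$, with constants independent of $\Lambda$. Its Hamiltonian flow is therefore $O(e^{-0.4\Lambda^2})$-close to the identity, with derivatives, for all $-\infty\le t\le\infty$.

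On a slightly smaller ball, the method of characteristics thus solves
$$\partial_t\Theta=\mathfrak h_t(x,\nabla\Theta),\qquad\Theta|_{t=-\infty}=\omega\cdot(x-y).$$
The solution has bounded derivatives, and $\Theta-\omega\cdot(x-y)=O(e^{-0.4\Lambda^2})$ in $C^3_{x,\omega}$. Substituting this estimate into the equation and integrating gives, in $C^2_\omega$,
$$\Theta|_{t=+\infty}=\omega\cdot(x-y)+\frac{\sqrt{2\pi}\,p(x)}{|\nabla q(x)|}e^{-|P_x\omega|^2/2}+O(e^{-0.8\Lambda^2}),$$
where $P_x$ is the orthogonal projection onto $\nabla q(x)^\perp$.

The Hessian of $e^{-|\xi|^2/2}$ is $(\xi\xi^T-I)e^{-|\xi|^2/2}$, and $P_x$ is nearly isometric on $T_y\Sigma$. The $\omega$-Hessian of the middle term thus has all singular values at least $e^{-(\Lambda+1)^2/2}/C$, which dominates the error. We fix $\Lambda$ so large that the $\omega$-Hessian of $\Theta|_{t=+\infty}$ is uniformly nondegenerate.

*The amplitude.* Extend $\Theta-\omega\cdot(x-y)$ to $\mathbb R^d$ with a cutoff, and put $\Phi=\Theta-tq$. Write the convolution as an expectation at $x+\sigma W$, with $W$ standard Gaussian, and expand in $\sigma$:
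$$p\,K*(ae^{i\Phi/\sigma})=e^{i\Phi/\sigma}\Big(\mathfrak h_ta+\sum_{1\le\nu<s}\sigma^\nu\mathcal A_\nu a\Big)+p\cdot O\big(\sigma^s(1+|t|)^s\big).$$
The $\mathcal A_\nu$ are differential operators. On the support of $a$, their coefficients and all derivatives of these have Gaussian decay in $t$. The first-order part of $\mathcal A_1$ is $i\mathfrak h_t\nabla\Phi\cdot\nabla$.

Setting $a=\sum_{\nu<s}\sigma^\nu a_\nu$ in (10) therefore gives successive linear transport equations along the real characteristics. Solve them with $a|_{t=-\infty}=p\chi$, where $\chi$ is a real cutoff supported in the inner half of $\Omega$ with $\chi(y)=1$. The amplitudes remain smooth, bounded and supported where $\Theta$ was constructed. Also $\Psi$ converges at a Gaussian rate to limits $\Psi_\pm$ as $t\to\pm\infty$.

For large $|t|$ we have $|\nabla\Phi|\ge|t|/C$ on the support of $a$. Integration by parts gives
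$$\Big\|\int v_x\,ae^{i\Phi/\sigma}dx\Big\|\le C_s\sigma^{-d/2}(1+|t|)^{-s}.$$
Use the expansion for $|t|\le\sigma^{-1/2}$, and use this bound and the decay of $\partial_t\Psi$ otherwise. A spatial derivative costs at most a factor $C(1+|t|)/\sigma$. For large $s$, it follows that the residual in (10), multiplied by $e^{-itq/\sigma}/p$, is negligible in $L^1_tC^1_x$.

*Fixing the frequency.* Define
$$w=\frac1{2\sigma}\int\!\!\int v_x\,e^{it(E-q)/\sigma}\Psi\,dx\,dt,\qquad F(x)=\frac1{2i}\int e^{it(E-q)/\sigma}\partial_t\Psi\,dt .$$
Integrating (10) against $e^{it(E-q)/\sigma}$ gives $F/p\approx w$ in $C^1$. On $\Sigma$ we have $2iF=\Psi_+-\Psi_-$.

In the definition of $w$, split $\Psi=\Psi_-+(\Psi-\Psi_-)$. Apply Fourier inversion to the first part. In the second, give $E$ a small positive imaginary part and integrate by parts in $t$. This yields
$$w=\int_\Sigma v_x\frac{\Psi_-}p\,d\rho+\int\frac{v_xF}{q-E-i0}\,dx .$$
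The last integral is $\approx Mw$. Since $E$ is tame,
$$w\approx R\int_\Sigma v_x\frac{\Psi_-}p\,d\rho,\qquad\frac{\Psi_-}p+2iw\approx\frac{\Psi_+}p\quad\text{on }\Sigma .$$

*Superposition.* Let $\beta\ge0$ be smooth and even on $T_y\Sigma$, with integral one and support in $\Lambda\le|\omega|\le\Lambda+1$. Integrate the last display against $r\beta(\omega)\,d\omega$. The function $\Psi_-/p$ becomes
$$g_y(x)=r\chi(x)\int e^{i\omega\cdot(x-y)/\sigma}\beta(\omega)\,d\omega,$$
which is real and satisfies the stated bounds. The function $\Psi_+/p$ becomes $r$ times a $(d-1)$-dimensional oscillatory integral with nondegenerate Hessian. By stationary phase, it is $O(r\sigma^{(d-1)/2})=O(\sqrt r)$.

**Part (b).** Distinct components of $\{q\ge E\}$ are uniformly separated for $E\in\mathcal I$. Use a smooth partition of unity to write $M=M_1+M_2+M_3$. The term $M_1$ comes from a small neighborhood of the component of $y$, and $M_2$ from a small neighborhood of the other components. The term $M_3$ comes from a region where $E-q\ge1/C$.

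Then $-M_3=\int v_xv_x^*V(x)\,dx$ with $0\le V\le C$, so $A=I-M_3$ satisfies $I\le A\le(1+C)I$. Truncate the series
$$A^{-1}=\sum_{s\ge0}(1+C)^{-s-1}(C+M_3)^s$$
at $s\le\sigma^{-1/2}$, with negligible error. The quantity $|\langle v_x,M_3^sv_{x'}\rangle|$ is at most $C^s$ times the Gaussian kernel of variance $(s+1)\sigma^2$. Hence $\langle v_x,A^{-1}v_{x'}\rangle$ is negligible when $|x-x'|\ge1/C$. By interpolation, so are its derivatives of order at most two.

It follows that $M_1A^{-1}M_2$, $M_2A^{-1}M_1$ and $M_2A^{-1}v_y$ are negligible. Put $w=Rv_y$ and $w_1=A^{-1}(v_y+M_1w)$, so that $w-w_1=A^{-1}M_2w$. Then
$$(I-M)w_1=v_y+M_1(w-w_1)-M_2w_1\approx v_y .$$
Thus $w\approx w_1$, and $w_1$ is negligible on the other components. ∎

## Appendix B: Proof of Lemma 3

Since $\mathbb E\|\hat p-q\|_{\mathcal H}^2\le K(0,0)/n$, the $C^3$ bound holds with probability $1-o(1)$. We also always have $\|\hat p\|_{C^s}\le C_s\sigma^{-d-s}$.

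On a bounded convex domain, the unit ball of $C^s$ has uniform metric entropy $O(x^{-d/s})$ at scale $x$ [22, Theorem 2.7.1]. Take $s$ large in terms of $d$, and consider a ball containing $\operatorname{supp}\chi_0$. On this ball, the realizations of $\hat p$ obeying the $C^3$ bound have a deterministic $n^{-2}$-net with at most $\exp(n^{1/100})$ elements $\tilde q$.

Let $V(a,b)=\mathbb E(a+b\gamma-i0)^{-1}$, where $\gamma$ is standard Gaussian and $b\ge0$. Then $|V|\le C/(|a|+b)$ and $|\nabla V|\le C/(|a|+b)^2$, and
$$a_l+i\rho_l=\tfrac1nV\big(\hat p(Y_l)-E,\,h\chi_0(Y_l)\big).$$
Since $\chi_0=1$ wherever $|q-E|$ is small, replacing $\hat p$ by its net element changes $\sum_l(a_l+i\rho_l)f(Y_l)$ negligibly.

After this replacement the summands are independent. Their norms and their total variance are at most a moderate multiple of $1/(nh)$. By Bernstein's inequality in Hilbert space [23], a deviation of $n^{-1/10}$ from the mean has probability at most $2\exp(-n^{1/10})$. This allows a union bound over the net and the pairs $(E,f)$.

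To compute the mean, note that away from $\Sigma$ we have $V\approx1/(q-E)$. Near $\Sigma$, use $a=\tilde q-E$ as a coordinate. The contribution is
$$\int V(a,h)F(a)\,da=\mathbb E\int\frac{F(a-h\gamma)}{a-i0}\,da,$$
where $F$ is the coarea integral of $fp$ times a cutoff. The function $F$ has moderate $C^2$ norm and is negligibly close in $C^1$ to its counterpart for $q$. The mean is therefore $\approx\int fp/(q-E-i0)$.

The same argument applies to $a_l-i\rho_l$. The Gaussian tail bound gives $\sum_{l\notin J}\rho_l\approx0$, and the last two claims follow. For the first claim, apply the argument to the summands $\frac hn(|\hat p(Y_l)-E|+h)^{-2}$. After replacement by a net element, their sum has mean at most $C_{\mathcal I}$. ∎

## Appendix C: Proof of Lemma 4

For $l\in J$, put $\xi_l=1/t_l-\rho_lz_l$. We first show that
$$\mathbb E\xi_l=a_l,\qquad\mathbb E\xi_l^2\le C(|\mu_l|+nh)^{-2}. \tag{11}$$
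Drop the index and rescale so that $t\sim\mathcal N(\mu,1)$. Let $b=1+|\mu|$ and $f_0=F'(0)$.

For $|t|\le1/b$, the density is comparable to $f_0$, and $F(t)-F(0)=f_0t(1+O(b|t|))$. So $\xi=O(b)$ there, and this range contributes $O(bf_0)$ to $\mathbb E\xi^2$.

For $|t|>1/b$, the uniform variable $F(t)-F(0)$ stays at distance at least $f_0/(Cb)$ from the integers. On this range $(\rho z)^2$ contributes $O(bf_0)$, and $t^{-2}$ contributes $O(b^{-2})$. Since $bf_0=O(b^{-2})$, the second-moment bound follows. The mean is $a_l$ because the principal value of the cotangent over a period is zero.

*Part (a).* By (11) and Lemma 3, $\sum_{l\in J}\xi_l^2$ is negligible with probability $1-o(1)$. Next, for $x>0$,
$$\mathbb P\Big(\sum_{l\in J}(\rho_lz_l)^2>x^2\Big)\le\sum_{l\in J}\mathbb E\min\big(1,(\rho_lz_l/x)^2\big)\le C/x .$$
For $l\notin J$ we have $|\mu_l|\ge n^{3/4}/2$. With probability $1-o(1)$, all $|\gamma_l|\le\log n$, and then $\sum_{l\notin J}t_l^{-2}$ and $\sum_{l\notin J}|1/t_l-a_l|$ are negligible. Finally, $\mathbb P(|t_j|<n^{1/4})\le Cn^{-1/12}$. This proves (a).

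*Part (b).* By (a), replacing $\lambda$ by $nE$ and restoring the term $l=j$ have negligible effect. Up to another negligible error, the resulting sum is
$$\sum_la_lv_lv_l^*+\sum_{l\in J}(\xi_l-a_l)v_lv_l^*+\sum_{l\in J}\rho_lz_lv_lv_l^* .$$
The first term is $\approx M_0$ by Lemma 3. The second has negligible expected squared Hilbert–Schmidt norm by (11).

In the third term, replace $v_l$ by $\Pi^*\kappa_l$, which gives $\Pi^*Z\Pi$. Given the $|z_l|$, the signs of the $z_l$ are independent and symmetric. The conditional mean squared error is therefore a negligible multiple of $\sum(\rho_lz_l)^2$. This proves (b).

*Parts (c) and (d).* Node $l$ is resonant with probability comparable to $\rho_lB$. The expected number of resonant nodes in a cell or an interpolation ball is thus of order $B/N=\sigma^{-\delta}$.

Within a cell, the nonresonant terms of $Z$ are independent and symmetric, and they act on a space of bounded dimension. Their norms and their total variance are $O(N/B)=O(\sigma^\delta)$. By Bernstein's inequality, each claim in (c) fails in a given cell with probability at most $C\exp(-\sigma^{-\delta}/C)$. A union bound over the $O(N)$ cells proves (c).

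The count in (d) has mean $O(r\sigma^{3\varepsilon})$, so Markov's inequality proves (d). ∎
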